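# Optimal Asymptotic Speed of Covariance Matrix Adaptation from Ranked Gaussian Samples on Monotonic Convex-Quadratic-Composite Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Akimoto (2012) proved that an infinite-sample natural gradient variant of the CMA-ES learns the inverse Hessian at a linear rate. On an increasing function of a positive definite quadratic form $A$, its covariance matrix $C^t$ makes $\operatorname{Cond}(C^tA)-1$ decay geometrically. We show that no choice of weights, learning rates or memory carries this result over to a fixed finite sample size. Consider any algorithm in dimension $d\ge2$ that draws $n\ge 2$ independent points from $\mathcal N(m^t,C^t)$ in each iteration and observes only their ranking. We prove that for almost every $A$,
$$\limsup_{t\to\infty}\ t\,\mathbb E[\operatorname{Cond}(C^tA)-1]\ \ge\ c\,d^2/n^2,$$
where $c>0$ is an absolute constant. A linear rate requires exponentially growing sample sizes. We then construct an algorithm that attains this asymptotic bound up to an absolute constant for every $A$, while its mean converges linearly to the unknown optimum. Finally, we show that a linear rate becomes possible if the standard normal vectors are replaced with vectors uniform on a sphere.

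## 1 Introduction

The Covariance Matrix Adaptation Evolution Strategy (CMA-ES, [9]) minimizes a black-box function by sampling from a Gaussian distribution and updating the distribution from the ranking of the samples. Its success on ill-conditioned problems is attributed to its covariance matrix, which comes to resemble a multiple of the inverse Hessian. The interpretation of its update as a natural gradient step [2, 8, 17] has made this behavior accessible to analysis.

Akimoto [1] introduced a natural gradient descent (NGD) algorithm and studied it on the *monotonic convex-quadratic-composite* functions
$$f(x)=g\big((x-x^*)^{\mathrm T}A(x-x^*)\big),\tag{1}$$
where $g$ is strictly increasing and $A$ is symmetric positive definite. For the deterministic algorithm, with normalized learning rate in $[\gamma,1/2]$, he proved
$$\operatorname{Cond}(C^tA)-1\le(1-\gamma)^t\big(\operatorname{Cond}(C^0A)-1\big).\tag{2}$$
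He also proved linear convergence of the mean and of the covariance matrix, and showed that a stochastic version with $n$ samples is consistent as $n\to\infty$. In his experiments with $d=20$, however, the condition number ends near $1.1$ even for $n=d^3$. This leaves open how much of (2) a better finite-sample algorithm could recover.

To our knowledge, later work does not settle this question. The analyses in [3, 12, 18] concern infinite populations or the large-population limit. Gissler [6] treats a finite-population CMA-ES, whose normalized covariance matrix approximates the inverse Hessian in an averaged sense. Convergent Hessian estimates are known for methods that use function values [7, 24], in some cases with a linear rate [14, 20]. A linear rate is also available when the points to be compared can be chosen freely [13, 23]. The general lower bounds for comparison-based algorithms [4, 21] count the possible rankings. For fixed $n$, such a count excludes only superlinear convergence, so it is compatible with (2).

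In this paper we answer the question for $d\ge2$ and for algorithms that rank independent Gaussian samples within each iteration. For almost every $A$, no such algorithm makes the expected value of $\operatorname{Cond}(C^tA)-1$ decay faster than a constant times $d^2/(n^2t)$ (Theorem 5). This follows from a finite-time bound (Theorem 4). The same order is attained as $t\to\infty$, for every fixed $n$ and $d$, together with linear convergence of the mean and the covariance matrix (Theorem 6). The optimal speed is therefore exponentially slower than (2), but much faster than the Monte Carlo order $(nt)^{-1/2}$. With spherical instead of Gaussian samples, two samples per iteration suffice for a linear rate (Theorem 7).

The closest precedents come from learning a halfspace from non-adaptive random examples, where the optimal error is inversely proportional to the number of examples [10, 15]. Our covariance update adapts the sign-difference step of binary iterative hard thresholding [10], and the form of our error recursion follows its analyses [5, 16]. In our setting the sampling distribution is chosen adaptively, the comparisons are dependent, the optimum is unknown, and the error is measured spectrally. The lower bound handles adaptivity and dependence through the Khatri–Šidák inequality.

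Section 2 defines the class of algorithms, presents the algorithm that attains the bound, and proves three basic properties. Sections 3 and 4 contain the lower and upper bounds. Section 5 treats spherical sampling, and Section 6 concludes.

## 2 The Algorithms

Throughout, $d\ge2$ and $f$ has the form (1). We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius inner product and norm. $\operatorname{Cond}$ is the ratio of the largest to the smallest eigenvalue. For positive definite $B,B'$, let
$$h(B,B')=\ln\operatorname{Cond}(B^{-1}B').$$
This is Hilbert's projective distance. It is symmetric, satisfies the triangle inequality, and is unchanged if an argument is rescaled or both are inverted. The letter $K$ denotes absolute constants that may change from line to line. Constants $K_d$ and $K_{n,d}$ depend only on their subscripts.

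### 2.1 Rank-Based Gaussian Algorithms

Fix sample sizes $n_0,n_1,\ldots\ge2$. A *rank-based Gaussian algorithm* repeats the following steps for $t=0,1,\dots$

1. Choose $m^t\in\mathbb R^d$ and a positive definite $C^t$ as measurable functions of all earlier samples, all earlier rankings and a private random seed.
2. Draw independent $z_i^t\sim\mathcal N(0,I)$ and set $x_i^t=m^t+\sqrt{C^t}z_i^t$, for $i=1,\dots,n_t$.
3. Observe the rank $R_i^t$ of $f(x_i^t)$ among $f(x_1^t),\dots,f(x_{n_t}^t)$.

Ties have probability zero and are broken by index. The class contains the stochastic NGD of [1] with any learning rates that keep $C^t$ positive definite. It also contains xNES [8] and the standard CMA-ES with evolution paths, the squared step-size being absorbed into $C^t$. It does not contain algorithms that use function values, dependent samples, or comparisons across iterations.

We write
$$\kappa_t=\operatorname{Cond}(C^tA),\qquad N_t=\sum_{s<t}n_s^2,\qquad W_t=\sum_{s<t}n_s^2\sqrt{\kappa_s}.$$

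### 2.2 Rank-Difference Algorithm

Let $n_t=n$. Within an iteration, let $\tilde R_i$ be the rank of $\|z_i\|$ among $\|z_1\|,\dots,\|z_n\|$, and define
$$Z=\sum_{i=1}^n(R_i-\tilde R_i)(z_iz_i^{\mathrm T}-I),\qquad \nu=\binom n2\sqrt{\frac2\pi}\,\frac{\mathbb E\|z_1\|}{d+2}\ \ge\ \frac{n^2}{15\sqrt d}.\tag{3}$$

A *model* is a pair $(B,y)$ with $B$ positive definite, $\det B=1$ and $y\in\mathbb R^d$. It is *consistent* if $x\mapsto(x-y)^{\mathrm T}B(x-y)$ reproduces all rankings observed so far. The true model $(A/\det(A)^{1/d},x^*)$ is always consistent. The algorithm uses a constant $\varepsilon_0=\varepsilon_0(n,d)\le1/48$, which is fixed in Section 4.

**Start-up.** Sample from $\mathcal N(m^0,C^0)$ until any two consistent models $(B,y)$, $(B',y')$ satisfy $h(B,B')\le\varepsilon_0$ and $\|\sqrt B(y-y')\|\le1$. Choose a consistent $(B,y)$. Set $S_0=B^{-1}$, $m=y$, $r=1$, and define $\|x\|_0=\|\sqrt Bx\|$.

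Then run the following *epoch* for $k=0,1,\dots$, with $T=2^k$.

1. For $T$ iterations, sample from $\mathcal N(m,r^2S_k)$. After each iteration, test whether the centers $y$ of the consistent models form a set of $\|\cdot\|_0$-diameter at most $r/2$. If so, move $m$ to one of them and halve $r$.
2. For $T$ iterations, sample from $\mathcal N(m,T^8r^2S_k)$. Let $\widehat H$ be the sum of the resulting matrices $Z$, divided by $\nu T$.
3. Compute $S'=\sqrt{S_k}(I-\widehat H)\sqrt{S_k}$. If $S'$ is positive definite and $h(S',S_0)\le2\varepsilon_0$, set $S_{k+1}=S'/\det(S')^{1/d}$. Otherwise set $S_{k+1}=S_0$.

The tests are semialgebraic, so all choices can be made measurably. The algorithm serves to show that the lower bound is tight, and we make no claim about its computational cost.

### 2.3 Difference from the Stochastic NGD

The stochastic NGD replaces $C$ with $\sqrt C\big(I-\eta_C\sum_iw_i(z_iz_i^{\mathrm T}-I)\big)\sqrt C$. Its weights $w_i$ are centered volume estimates, computed from the ranks and the norms $\|z_i\|$. Step 3 has the same form and uses the same two ingredients. The difference is that the weights $R_i-\tilde R_i$ all vanish when $m=x^*$ and $C\propto A^{-1}$, so the noise in the update shrinks with the error. The term containing $\tilde R_i$ has expectation proportional to $I$ and acts as a control variate for the shape of $C$.

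### 2.4 Basic Properties

**Near ties.** A comparison distinguishes $A$ from a nearby matrix only if it is almost a tie. With Gaussian samples this is rare, wherever the mean is placed.

**Proposition 1.** *Let $\|A-I\|\le1/3$, let $x,x'$ be independent with law $\mathcal N(m,C)$, and put*
$$\xi=\frac{|x^{\mathrm T}Ax-x'^{\mathrm T}Ax'|}{\|xx^{\mathrm T}-x'x'^{\mathrm T}\|_F}.$$
*Then $\Pr(\xi\le b)\le3b\sqrt{d\operatorname{Cond}(CA)}$ for all $b>0$.*

*Proof.* The vectors $p=x+x'$ and $q=x-x'$ are independent, and $q=\sqrt{2C}z$ with $z\sim\mathcal N(0,I)$. We have $xx^{\mathrm T}-x'x'^{\mathrm T}=(pq^{\mathrm T}+qp^{\mathrm T})/2$. With the unit vector $v=\sqrt CAp/\|\sqrt CAp\|$, which is independent of $z$, this gives
$$\xi\ge\frac{|p^{\mathrm T}Aq|}{\|p\|\|q\|}\ge\frac{2}{3\sqrt{\operatorname{Cond}(C)}}\,\frac{|v^{\mathrm T}z|}{\|z\|}.$$
For $b\le 1$ we have $\Pr(|v^{\mathrm T}z|\le b\|z\|)\le b\sqrt d$. Indeed, this probability is $\frac2\pi\arcsin b$ for $d=2$, and for $d\ge3$ a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. Finally, $\operatorname{Cond}(C)\le\operatorname{Cond}(CA)\operatorname{Cond}(A)\le2\operatorname{Cond}(CA)$. ∎

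**Accuracy.** The next proposition bounds the error of the estimate in step 2.

**Proposition 2.** *Let $H$ be symmetric with $\operatorname{Tr}H=0$ and $\varepsilon=\|H\|\le1/2$, and let $u\in\mathbb R^d$. Suppose that in each of $T$ independent iterations, the $R_i$ are the ranks of $(z_i+u)^{\mathrm T}(I+H)(z_i+u)$. Then*
$$\mathbb E\|\widehat H-H\|\le K\left(d\sqrt{\frac{\varepsilon}{n^2T}}+\frac{d^{3/2}}{n^2T}\right)+K_{n,d}\big(\varepsilon^{3/2}+\|u\|^{1/2}\big).$$

*Proof.* For a pair $i<j$, put $p=(z_i+z_j)/\sqrt2$ and $q=(z_i-z_j)/\sqrt2$. These are independent standard normal vectors. The order of the pair is the sign of $q^{\mathrm T}(I+H)(p+\sqrt2u)$. The weights in (3) sum to zero, so $\|Z\|\le n\sum_i\|z_i\|^2$ for every ranking, and this bound has moments of all orders.

We first remove $u$. Two fixed vectors at angle $\theta$ have inner products of different signs with $q$ with probability $\theta/\pi$. The angle between $(I+H)p$ and $(I+H)(p+\sqrt2u)$ is at most $3\sqrt2\pi\|u\|/\|p\|$, and $\mathbb E\|p\|^{-1}<\infty$ because $d\ge2$. Replacing $u$ with $0$ therefore changes the ranking with probability at most $K_{n,d}\|u\|$. By the Cauchy–Schwarz inequality, it changes $Z$ by at most $K_{n,d}\|u\|^{1/2}$ in expected norm. From now on $u=0$, and
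$$Z=\sum_{i<j}\chi\,(pq^{\mathrm T}+qp^{\mathrm T}),\qquad \chi=\tfrac12\big(\operatorname{sign}(q^{\mathrm T}(I+H)p)-\operatorname{sign}(q^{\mathrm T}p)\big),$$
where $p,q,\chi$ depend on the pair. We call the pair *inverted* if $\chi\ne0$.

Next we compute the mean. With $e=p/\|p\|$,
$$\mathbb E[\chi q\mid p]=\frac1{\sqrt{2\pi}}\left(\frac{(I+H)e}{\|(I+H)e\|}-e\right)=\frac1{\sqrt{2\pi}}(I-ee^{\mathrm T})He+O(\varepsilon^2).$$
The direction $e$ is independent of $\|p\|$. Moreover, $\mathbb E[Hee^{\mathrm T}]=H/d$, and $\mathbb E[(e^{\mathrm T}He)ee^{\mathrm T}]=2H/(d(d+2))$ because $\operatorname{Tr}H=0$. The difference of these two matrices is $H/(d+2)$, so
$$\|\mathbb EZ-\nu H\|\le K_{n,d}\,\varepsilon^2.\tag{4}$$

Now write $Z=Z'+Z''$, where $Z'=Z$ if at most one pair is inverted and $Z'=0$ otherwise. An inverted pair satisfies
$$\big|\ln\|z_i\|^2-\ln\|z_j\|^2\big|\le\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon.$$
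The variables $\ln\|z_i\|^2$ are independent and have a bounded density. Of two distinct pairs, the second contains an index that is not in the first. Conditioning on all other indices shows that both pairs are inverted with probability at most $K_d\varepsilon^2$. Hölder's inequality with exponents $4$ and $4/3$ gives
$$\mathbb E\|Z''\|\le K_{n,d}\,\varepsilon^{3/2}.\tag{5}$$

It remains to bound the fluctuation of $Z'$. Fix a unit vector $v$ and a pair, and condition on $p$. Write $q=q_1+q_2$, where $q_1$ is the projection onto a plane containing $p$ and $(I+H)p$. Whether the pair is inverted depends only on the direction of $q_1$, and it has probability at most $(\arcsin\varepsilon)/\pi\le\varepsilon/2$. Furthermore, $|v^{\mathrm T}q|\le\|q_1\|+|v^{\mathrm T}q_2|$. The right-hand side is independent of that direction, and its $l$th moment is at most $(K\sqrt l)^l$. The same moment bound holds for $|v^{\mathrm T}p|$. Since $Z'$ contains at most one nonzero term, there is an absolute constant $K_1$ with
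$$\mathbb E|v^{\mathrm T}Z'v|^l\le\sum_{i<j}\mathbb E\big[|\chi|\,|2(v^{\mathrm T}p)(v^{\mathrm T}q)|^l\big]\le n^2\varepsilon K_1^l\,l!\qquad(l\ge1).$$
Expanding the exponential, we obtain
$$\ln\mathbb E\exp\big(\lambda v^{\mathrm T}(Z'-\mathbb EZ')v\big)\le2n^2\varepsilon K_1^2\lambda^2\qquad\text{for }|\lambda|\le1/(2K_1).$$
Let $M$ be the sum of $T$ independent copies of $Z'-\mathbb EZ'$. The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|M\|\le2\max|v^{\mathrm T}Mv|$ over this net [22]. Hence, for $0<\lambda\le1/(2K_1)$,
$$\mathbb E\|M\|\le\frac2\lambda\Big(\ln(2\cdot9^d)+2Tn^2\varepsilon K_1^2\lambda^2\Big).$$
The choice $\lambda=\min\{1,\sqrt{d/(Tn^2\varepsilon)}\}/(2K_1)$ gives $\mathbb E\|M\|\le K(\sqrt{dTn^2\varepsilon}+d)$. Dividing by $\nu T$ and using (3), (4) and (5) completes the proof. ∎

**Identifiability.** Finitely many well-placed comparisons determine a model approximately.

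**Proposition 3.** *Let $\mathcal K$ be a compact set of models and $\eta>0$. There are nonempty open sets $O_1,\dots,O_L\subset\mathbb R^d\times\mathbb R^d$ with the following property. Take one pair of points from each $O_l$. If $(B,y)\in\mathcal K$ and an arbitrary model $(B',y')$ order none of these pairs in strictly opposite ways, then $h(B,B')\le\eta$ and $\|y-y'\|\le\eta$.*

*Proof.* Let $\Sigma$ be the unit sphere in the space of polynomials of degree at most two without constant term. Represent $(B,y)$ by the positive multiple of $x^{\mathrm T}Bx-2y^{\mathrm T}Bx$ that lies in $\Sigma$. This is a homeomorphism from the models onto an open subset of $\Sigma$. Since $\mathcal K$ is compact, there is $\eta'>0$ such that the conclusion holds whenever the representatives $Q\in\mathcal K$ and $Q'$ are at distance less than $\eta'$.

We claim that any $Q\in\mathcal K$ and $Q'\in\Sigma\setminus\{Q\}$ order some pair in strictly opposite ways. Otherwise $Q(x)<Q(x')$ implies $Q'(x)\le Q'(x')$. As $Q$ has no local maximum, continuity extends this implication to $Q(x)\le Q(x')$. Thus $Q'$ is a nondecreasing function of $Q$. In affine coordinates where $Q$ is $\|x\|^2$ plus a constant, $Q'$ is a radial polynomial of degree at most two. Hence $Q'=aQ+b$ with $a\ge0$, and the normalization forces $Q'=Q$. This proves the claim.

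Strictly opposite order is an open condition on $(Q,Q',x,x')$. The pairs $(Q,Q')\in\mathcal K\times\Sigma$ at distance at least $\eta'$ form a compact set. A finite subcover provides the sets $O_l$. ∎

## 3 Lower Bounds for Rank-Based Gaussian Algorithms

We use the Khatri–Šidák inequality [11, 19]: if $\mu$ is a centered Gaussian measure on a Euclidean space, $V$ is a symmetric convex set, and $P=\{w:|\langle w,a\rangle|<b\}$ is a symmetric slab, then $\mu(V\cap P)\ge\mu(V)\mu(P)$. We also define
$$\mathcal U_\rho=\{A\text{ symmetric}:\ \operatorname{Tr}A=d,\ \|A-I\|\le\rho\}.$$

The first theorem holds at every finite time, even if the algorithm knows the optimum and knows that $A$ is well conditioned.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\rho\le1/3$, $0<\beta<1$ and $0<\varepsilon\le\rho\sqrt\beta/408$. Let $x^*=0$, and let $A$ be uniformly distributed on $\mathcal U_\rho$. Then every rank-based Gaussian algorithm satisfies, for every $t$,*
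$$\Pr\Big(\kappa_t\le1+\varepsilon\ \text{ and }\ W_t\le c_0\beta^{3/2}d^2/\varepsilon\Big)\le\beta.\tag{6}$$

*Proof.* The space of traceless symmetric matrices has dimension $D=d(d+1)/2-1\ge d^2/2\ge2$. Put
$$\delta=102\,\varepsilon/\sqrt\beta\le\rho/4,\qquad\tau=\delta/\sqrt d,\qquad w=c_0\beta^{3/2}d^2/\varepsilon.$$
The function $\varphi(b)=-\ln\Pr(|\mathcal N(0,1)|<b)$ is positive, decreasing and integrable on $(0,\infty)$. Let $\xi_{ij}^s$ be the quantity $\xi$ of Proposition 1 for the pair $x_i^s,x_j^s$, and define
$$\Lambda=\sum_{s<t}\Lambda_s,\qquad\Lambda_s=\sum_{i<j}\varphi(\xi_{ij}^s/\tau).$$
We show that $\Lambda$ is usually small, and that many matrices produce the same run as $A$ when it is.

*Step 1: the size of $\Lambda$.* We have $\mathbb E\varphi(\xi/\tau)=\int_0^\infty\Pr(\xi\le\tau b)\,|\varphi'(b)|\,\mathrm db$. By Proposition 1, the conditional expectation of $\Lambda_s$, given $A$, the seed and the past, is at most $K_0\delta n_s^2\sqrt{\kappa_s}$, where $K_0=\frac32\int_0^\infty\varphi$. The value $W_{s+1}$ is determined by the same information. Therefore
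$$\mathbb E\big[\Lambda\mathbf 1_{\{W_t\le w\}}\big]\le\sum_{s<t}\mathbb E\big[\Lambda_s\mathbf 1_{\{W_{s+1}\le w\}}\big]\le K_0\delta w.$$
With $c_0=1/(408K_0)$, Markov's inequality gives
$$\Pr(\Lambda>D,\ W_t\le w)\le K_0\delta w/D\le\beta/2.\tag{7}$$

*Step 2: runs with small $\Lambda$.* Fix the seed and all vectors $z_i^s$. The run is now a deterministic function of the matrix. Partition $\mathcal U_{2\rho}$, whose elements are positive definite, into *cells* according to the first $t$ rankings. The matrix $C^t$ is constant on each cell. Call a cell *large* if it contains some $A\in\mathcal U_\rho$ with $\Lambda\le D$, and fix such an $A$.

Let $G$ be a $d\times d$ matrix of independent standard normal entries, and let $\Gamma$ be the orthogonal projection of $\tau G$ onto the traceless symmetric matrices. Jensen's inequality and the bound $\mathbb E\|G\|\le2\sqrt d$ [22] give $\mathbb E\|\Gamma\|\le2\delta\le\rho/2$. Hence $\Pr(\|\Gamma\|\le\rho)\ge1/2$.

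For each pair compared in the run on $A$, put $a=x_i^s(x_i^s)^{\mathrm T}-x_j^s(x_j^s)^{\mathrm T}$ and consider the slab
$$|\langle\Gamma,a\rangle|<|\langle A,a\rangle|.$$
The variable $\langle\Gamma,a\rangle$ is centered normal with variance at most $\tau^2\|a\|_F^2$, so the slab has probability at least $\exp(-\varphi(\xi_{ij}^s/\tau))$. By repeated use of the Khatri–Šidák inequality, $\Gamma$ lies in all these slabs and satisfies $\|\Gamma\|\le\rho$ with probability at least $\frac12e^{-\Lambda}\ge\frac12e^{-D}$.

For such $\Gamma$, induction on $s$ shows that $A+\Gamma$ produces the same samples and rankings as $A$. Thus $A+\Gamma$ lies in the cell of $A$. The density of $\Gamma$ is at most $(2\pi\tau^2)^{-D/2}$, so every large cell has $D$-dimensional volume at least $\frac12e^{-D}(2\pi\tau^2)^{D/2}$. Since $\operatorname{vol}\mathcal U_{2\rho}=2^D\operatorname{vol}\mathcal U_\rho$, the number of large cells is at most
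$$2(2e)^D(2\pi\tau^2)^{-D/2}\operatorname{vol}\mathcal U_\rho.\tag{8}$$

*Step 3: success within a cell.* Suppose $A,A'\in\mathcal U_\rho$ lie in the same cell and both have $\kappa_t\le1+\varepsilon$. Then $\operatorname{Cond}(A^{-1}A')\le(1+\varepsilon)^2$. Since the traces of $A$ and $A'$ agree, $1$ lies between the extreme eigenvalues of $A^{-1}A'$. It follows that
$$\|A-A'\|\le\tfrac43\big((1+\varepsilon)^2-1\big)\le4\varepsilon.$$
The successful matrices of a cell thus lie in a Frobenius ball of radius $4\varepsilon\sqrt d$. Its volume is at most $(32\pi e\,\varepsilon^2d/D)^{D/2}$. Multiplying by (8) and dividing by $\operatorname{vol}\mathcal U_\rho$, we obtain
$$\Pr(\kappa_t\le1+\varepsilon,\ \Lambda\le D)\le2(2e)^D\left(\frac{16e\,\varepsilon^2d^2}{D\delta^2}\right)^{D/2}\le2\left(\frac{51\varepsilon}\delta\right)^D\le\frac\beta2.$$
This holds for each value of the seed and the $z_i^s$. Averaging over them and adding (7) proves (6). ∎

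The matrix $C^t$ does not enter $W_t$, so Theorem 4 applies to any estimate of $A^{-1}$ computed from $t$ iterations. An algorithm can enlarge $W_t$ by sampling from badly conditioned distributions. If $\kappa_t$ is to tend to one, it must eventually stop doing so. This yields a bound with no assumption on conditioning.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix any rank-based Gaussian algorithm and any $x^*$. For Lebesgue-almost every positive definite $A$, and every $g$,*
$$\limsup_{t\to\infty}N_t(\kappa_t-1)>0\quad\text{almost surely},\tag{9}$$
$$\limsup_{t\to\infty}N_t\,\mathbb E[\kappa_t-1]\ge c\,d^2.\tag{10}$$

*Proof.* The run depends neither on $g$ nor on the scale of $A$. An affine change of coordinates turns a rank-based Gaussian algorithm into another one and preserves the law of $(\kappa_t)$. We may therefore take $x^*=0$. Put $\varepsilon_t=c_0\beta^{3/2}d^2/(2N_t)$. Since $N_t\to\infty$, Theorem 4 shows that for $A$ uniform on $\mathcal U_\rho$ and all large $t$, the event
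$$F_t=\{\kappa_t\le1+\varepsilon_t,\ W_t\le2N_t\}$$
has probability at most $\beta$.

To prove (9), take $\rho=1/3$. If $N_t(\kappa_t-1)\to0$, then $W_t/N_t\to1$, and $F_t$ occurs for all large $t$. By Fatou's lemma this has probability at most $\beta$, and $\beta$ is arbitrary. So (9) holds for almost every $A$ in the cone over $\mathcal U_{1/3}$. This cone is a neighborhood of $I$, and countably many of its images under maps $A\mapsto M^{\mathrm T}AM$ cover the positive definite matrices.

To prove (10), take $\beta=1/4$ and $c=c_0/64$, so that $\varepsilon_t=4cd^2/N_t$. Suppose the set $\mathcal S$ of matrices violating (10) has positive measure. After a linear change of coordinates, $I$ is a Lebesgue density point of $\mathcal S$. As $\mathcal S$ is a cone, it occupies at least $3/4$ of $\mathcal U_\rho$ for some small $\rho$.

Fix $A\in\mathcal S$. Then $\mathbb E\kappa_t\to1$, so $W_t/N_t\to1$ in probability. By Markov's inequality, $\Pr(\kappa_t>1+\varepsilon_t)\le1/4$ for large $t$. Thus $\liminf_t\Pr(F_t\mid A)\ge3/4$. Averaging over $\mathcal U_\rho$ with Fatou's lemma gives $\liminf_t\Pr(F_t)\ge9/16>\beta$, a contradiction. ∎

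For a fixed sample size we have $N_t=n^2t$, so for almost every $A$ the error $\kappa_t-1$ is almost surely not $o(1/t)$. More generally, suppose that $\kappa_t-1=O((1-\gamma)^t)$ holds with positive probability on a set of matrices of positive measure. Then (9) forces
$$\limsup_{t\to\infty}\ n_t(1-\gamma)^{t/2}>0.$$
Reproducing (2) therefore requires exponentially growing sample sizes.

## 4 Convergence Properties of the Rank-Difference Algorithm

We now show that (10) is sharp in $t$, $n$ and $d$, and that attaining it is compatible with linear convergence to the optimum.

**Theorem 6.** *There is an absolute constant $K$ with the following property. For all $n,d\ge2$, one can choose $\varepsilon_0$ so that, for every $f$ of the form (1) and every $(m^0,C^0)$, the rank-difference algorithm satisfies*
$$\limsup_{t\to\infty}\ t\,\mathbb E[\kappa_t-1]\le K\,d^2/n^2.\tag{11}$$
*Moreover, for some $c_d>0$ depending only on $d$, almost surely*
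$$\limsup_{t\to\infty}\frac1t\ln\max\big\{\|m^t-x^*\|,\|C^t\|\big\}\le-c_d.\tag{12}$$

*Proof.* Apply Proposition 3 with $\mathcal K$ consisting of the true model and with $\eta$ sufficiently small. In each block of $L$ start-up iterations, the first two samples fall successively in $O_1,\dots,O_L$ with a fixed positive probability, and the stopping test then succeeds. Hence the length $t_0$ of the start-up has a geometric tail.

The true model is consistent, so after the start-up we always have
$$\|m-x^*\|_0\le r,\qquad h(S_k,S_0)\le2\varepsilon_0,\qquad h_k:=h(S_k,A^{-1})\le3\varepsilon_0,$$
and $h_0\le\varepsilon_0$. Since $\det S_k=\det S_0=1$, we also have $S_0/2\preceq S_k\preceq2S_0$. If iteration $t$ belongs to epoch $k$, then
$$\kappa_t=e^{h_k}\le1+2h_k,\qquad 2^k>(t-t_0)/4.\tag{13}$$

*Step 1: one epoch.* Write $\sqrt{S_k}A\sqrt{S_k}$ as a positive multiple of $I+H$ with $\operatorname{Tr}H=0$. Then $\|H\|\le e^{h_k}-1\le2h_k\le1/8$. With $\Delta=\|\widehat H-H\|$, we claim that
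$$h_{k+1}\le3\|H\|^2+4\Delta.\tag{14}$$
If $\Delta>1/8$, this follows from $h_{k+1}\le3\varepsilon_0$. Otherwise $S'$ is positive definite, and $S'A$ is similar to a positive multiple of
$$(I-\widehat H)(I+H)=I-H^2-(\widehat H-H)(I+H).$$
The eigenvalues of this matrix lie within $b=\|H\|^2+\frac98\Delta\le\frac12$ of $1$. Hence $h(S',A^{-1})\le\ln\frac{1+b}{1-b}\le3b$, which proves (14) if $S'$ is accepted. If it is rejected, then $h(S',A^{-1})>2\varepsilon_0-h_0\ge h_0=h_{k+1}$, and (14) holds again.

Given the past, the estimation stage of the epoch is the setting of Proposition 2, with $u=S_k^{-1/2}(m-x^*)/(T^4r)$ and $\|u\|\le\sqrt2\,T^{-4}$. Therefore
$$\mathbb E[h_{k+1}\mid\text{past}]\le Kd\sqrt{\frac{h_k}{n^2T}}+\frac{Kd^{3/2}}{n^2T}+K_{n,d}\big(h_k^{3/2}+T^{-2}\big).$$
These constants do not depend on $\varepsilon_0$. We fix $\varepsilon_0\le1/48$ so that $K_{n,d}\sqrt{3\varepsilon_0}\le1/8$. The first term on the right is at most $h_k/8+2K^2d^2/(n^2T)$, so
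$$\mathbb E[h_{k+1}\mid\text{past}]\le\frac{h_k}4+\frac{Kd^2}{n^2T}+\frac{K_{n,d}}{T^2}.$$

*Step 2: proof of (11).* Let $a_k=2^k\,\mathbb E[h_k\mid\text{start-up}]$. Then $a_0\le1$ and
$$a_{k+1}\le a_k/2+2Kd^2/n^2+2K_{n,d}2^{-k}.$$
Thus $a_k\le4Kd^2/n^2+o(1)$ as $k\to\infty$, uniformly over the outcomes of the start-up. On the event $t_0\le t/2$, (13) gives $2^k>t/8$ and hence $t\,\mathbb E[\kappa_t-1\mid\text{start-up}]\le16a_k$. On the complementary event, $\kappa_t\le\max\{\kappa_0,2\}$, and $t\Pr(t_0>t/2)\to0$. This proves (11).

*Step 3: proof of (12).* Consider the first stage of an epoch in the coordinates $z$ given by $x=m+r\sqrt{S_k}z$. In these coordinates the true model lies in the compact set
$$\mathcal K=\{(B,y):\operatorname{Cond}(B)\le2,\ \|y\|\le2\}.$$
Apply Proposition 3 to $\mathcal K$ with $\eta=1/8$. The resulting sets $O_1,\dots,O_L$ depend only on $d$.

The first stage of epoch $k$ contains $\lfloor2^k/L\rfloor$ disjoint blocks of $L$ iterations. Call a block *favorable* if $(z_1,z_2)\in O_l$ in its $l$th iteration for every $l$. Blocks are favorable independently, with a probability $\theta_d>0$.

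In a favorable block, $r$ is halved at least once. Indeed, if it has not been halved before the last test, the coordinates were the same throughout the block. Every consistent center then satisfies $\|y-x^*\|_0\le\sqrt2r/8<r/4$, so the last test succeeds.

By (13) and the strong law of large numbers, the value $r_t$ of $r$ at iteration $t$ satisfies
$$\limsup_{t\to\infty}\frac1t\ln r_t\le-\frac{\theta_d\ln2}{4L}\quad\text{almost surely}.$$
For large $t$ we have $\|m^t-x^*\|\le\|S_0\|^{1/2}r_t$ and $\|C^t\|\le2\|S_0\|t^8r_t^2$. This proves (12). ∎

Theorem 6 is asymptotic. We have not bounded the time after which the order $d^2/(n^2t)$ sets in, nor estimated $c_d$. Also, (12) bounds the average rate per iteration, whereas the linear convergence in [1] concerns ratios of consecutive iterates.

## 5 Comparison with Spherical Sampling

Suppose that the $z_i^t$ in Section 2.1 are instead uniform on the sphere of radius $\sqrt d$. The samples still have mean $m^t$ and covariance matrix $C^t$, but every comparison is now a tie under the algorithm's current estimate. This change alone restores a linear rate.

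**Theorem 7.** *Let $n,d\ge2$. With spherical sampling, there are a rank-based algorithm and a constant $c_d'>0$ such that, for every $f$ of the form (1), almost surely*
$$\limsup_{t\to\infty}\frac1t\ln\max\big\{\kappa_t-1,\ \|m^t-x^*\|,\ \|C^t\|\big\}\le-c_d'.$$

*Proof.* Consider the polynomials $w(\zeta)=\zeta^{\mathrm T}H_w\zeta+b_w^{\mathrm T}\zeta$ with $H_w$ symmetric and traceless, normed by $(\|H_w\|_F^2+\|b_w\|^2)^{1/2}$. Let $\mathcal B$ be the closed unit ball, and put $Q_w(\zeta)=\|\zeta\|^2+\varepsilon w(\zeta)$.

The algorithm maintains a number $\varepsilon\le\varepsilon_1$ and affine coordinates $x=\bar m+M\zeta$ in which $f$ is a strictly increasing function of $Q_w$ for some unknown $w\in\mathcal B$. The constants $\eta>0$ and $\varepsilon_1\le1/4$ depend only on $d$ and are fixed below.

To start, sample with $m^t\sim\mathcal N(0,I)$ and $C^t=\sigma^2I$, where $\ln\sigma\sim\mathcal N(0,1)$, drawn afresh in each iteration. The pair $(x_1,x_2)$ falls in any given nonempty open set with positive probability. By Proposition 3, after almost surely finitely many iterations there are coordinates in which all consistent models have the required form with $\varepsilon=\varepsilon_1$.

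In each later iteration, draw $v$ uniformly from $\mathcal B$ and sample
$$\zeta_i=y_v+(I+\varepsilon H_v)^{-1/2}z_i,$$
where $y_v$ minimizes $Q_v$. By rotation invariance, this is spherical sampling in the variable $x$. The samples lie on one level set of $Q_v$, so comparing the first two reveals the sign of
$$(w-v)(\zeta_1)-(w-v)(\zeta_2).\tag{15}$$

Let $w\ne w'$ belong to $\mathcal B$. The polynomial $w-w'$ is not constant on the sphere, so it takes different values at some points $z_1,z_2$ of the sphere. For these points, $v=(w+w')/2$ and $\varepsilon=0$, the expression (15) has strictly opposite signs for $w$ and $w'$. This is an open condition on $(w,w',v,z_1,z_2,\varepsilon)$.

We apply compactness to the pairs with $\|w-w'\|\ge\eta/2$, as in Proposition 3. We obtain positive $L$, $\theta$ and $\varepsilon_1$, depending only on $d$ and $\eta$, with the following property. If $\varepsilon\le\varepsilon_1$, then on an event of probability $\theta$ determined by the variables $(v,z_1,z_2)$ of $L$ iterations, the elements of $\mathcal B$ that reproduce the rankings form a set of diameter at most $\eta$.

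Whenever that diameter is at most $\eta$, choose such an element $\hat w$ and pass to coordinates $\zeta'$ given by
$$\zeta=y_{\hat w}+\tfrac12(I+\varepsilon H_{\hat w})^{-1/2}\zeta'.$$
Up to a constant, $4Q_w$ becomes $\|\zeta'\|^2+4\varepsilon(w-\hat w)(\zeta)$. As a polynomial in $\zeta'$, the second term has coefficients at most $K_d\eta\varepsilon$ in absolute value. We rescale so that the quadratic part has trace $d$. If $\eta$ was chosen small enough in terms of $d$, the required form now holds with $\varepsilon/2$ in place of $\varepsilon$.

Each such change halves $\varepsilon$ and multiplies $\|M\|$ by at most $2/3$. By the strong law of large numbers, at least $(\theta/L-o(1))t$ changes occur in $t$ iterations. Finally, $\kappa_t\le\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2$, $\|m^t-x^*\|\le\|M\|$ and $\|C^t\|\le2\|M\|^2$. ∎

## 6 Conclusion

We have determined how much of the covariance adaptation speed of the deterministic NGD can be retained with finite samples on monotonic convex-quadratic-composite functions. For $d\ge2$ and algorithms that rank $n$ independent Gaussian samples in each iteration, the optimal asymptotic order of $\mathbb E[\operatorname{Cond}(C^tA)-1]$ is $d^2/(n^2t)$. The lower bound holds for almost every Hessian, even with the optimum known. The upper bound holds for every Hessian with the optimum unknown, together with linear convergence of the mean and the covariance matrix. Spherical sampling permits a linear rate, so the obstruction comes from the random length of Gaussian vectors.

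The lower bound concerns convergence of the condition number to one. It does not prevent an algorithm from quickly reaching a moderate condition number, which is usually enough for fast optimization. We have not determined the optimal speed for elitist algorithms, or for the narrower class of updates whose weights depend on the ranks alone.
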